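# Spurious Local Minima and the Critical Stability Margin for Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For white inputs, the population loss of a linear recurrent network has no spurious local minima once the network has as many states as the target system. We determine when this remains true for the training loss on one trajectory of length $N$ with output noise of variance $\sigma^2$. The answer depends on the distance from the network's eigenvalues to the unit circle. For almost every target of order at least two, the critical distance has order $\sigma^2\log N/N$. Every local minimum with a larger margin is nearly globally optimal. At a smaller margin there are spurious valleys whose excess loss does not vanish. These valleys persist at every width $o(N/\log N)$, while width $N/2$ removes all spurious local minima. Without noise, every stable local minimum recovers the target exactly.

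## 1 Introduction

Fitting a linear recurrent network by least squares is the simplest instance of training a sequence model. It is also the output error method of system identification. The loss is non-convex, so one wants to know whether a local minimum can be trusted.

For infinite data the answer is classical. With white input and enough states, the population loss has no spurious local minima [1, 2, 3]. Uniform convergence carries such conclusions over to finite data, but only on compact subsets of the stability region [4, 5]. Training is not confined to such subsets, and modern recurrent models are deliberately initialized near the unit circle [6]. To our knowledge, it has remained open whether the training loss is benign on the whole stability region for long trajectories, and, if it is not, what margin or width repairs it.

We answer these questions for scalar inputs and outputs. Our contributions are as follows.

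- (a) For almost every target, every local minimum with stability margin at least $C\sigma^2\log N/N$ has average prediction error $O(\sigma^2\log N/N)$. For $\sigma=0$, no stable spurious local minimum exists.
- (b) This margin is sharp up to a constant factor. For $\sigma>0$, there are spurious valleys with margin $c\sigma^2\log N/N$. At even widths they do asymptotically no better than predicting zero.
- (c) The width that removes spurious local minima is linear in $N$, up to a logarithmic factor.

## 2 Related Works

**Population landscapes.** Söderström [1] and Söderström and Stoica [2] studied unimodality of the limiting output error criterion. Baratchart and Olivi [3] treated matrix-valued systems. Hardt, Ma and Recht [7] proved that projected stochastic gradient descent on fresh sequences learns systems satisfying a passivity condition, and that moderate over-parameterization relaxes this condition. Zheng and Tang [8] recently showed that full-order LQG control has no spurious local minima. These works do not describe the local minima of the loss on a fixed sample.

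**Empirical landscapes.** The transfer results [4, 5] need uniform regularity, which fails at the unit circle. Sattar et al. [9] obtain a benign landscape for two-layer autoregressive models, which have no trained recurrence. Wang, Díaz and Jiang [10] show that transfer can fail for nonsmooth losses. Our loss is a polynomial. The closest precedents for our negative result are the multimodality of least squares frequency estimation [11] and the drift of redundant ARMA roots to the unit circle [12]. We show that noise can trap states that are needed to fit the signal, and nearly linearly many of them at once.

**Techniques.** Proposition 4.1 is a finite-sample form of the Meier–Luenberger conditions [13]. Its proof moves a part of the network that does not affect the output until the gradient becomes non-zero. This argument appears in [14] for two-layer networks, and a related perturbation appears in [15] for LQG control. The last step of Theorem 5.1 uses the passivity argument of [2, 7]. The main new step is an energy inequality for an eigenvalue arbitrarily close to the circle.

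## 3 Main Results

### 3.1 Preliminaries

A network of width $q$ has parameters $\theta=(A,b,c)\in\mathbb R^{q\times q}\times\mathbb R^q\times\mathbb R^q$. It computes $h_t=Ah_{t-1}+bu_t$ and $\hat y_t=c^\top h_t$, starting from $h_{-1}=0$. Its transfer function is
$$g_\theta(z)=c^\top(I-zA)^{-1}b.$$
Let $\Theta_q$ be the open set where the spectral radius satisfies $\rho(A)<1$. We call $1-\rho(A)$ the *stability margin*.

For a monic polynomial $d$ of degree $k$, put
$$\tilde d(z)=z^kd(1/z),\qquad V_d=\{p/\tilde d:\ p\in\mathbb C[z],\ \deg p<k\}.$$
We regard elements of $V_d$ as power series, and call $d$ *stable* if its roots lie in the open unit disc. For vectors and series we write $\langle f,g\rangle=\sum_t f_t\bar g_t$, with norm $\|\cdot\|$. We use the following standard facts [16, 17].

- If $d\mid d'$, then $V_d\subset V_{d'}$. If $d,d'$ are coprime, then $V_{dd'}=V_d\oplus V_{d'}$.
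- The *order* of $g$ is the least degree of a $d$ with $g\in V_d$, and this $d$ divides every other such polynomial.
- $g_\theta\in V_d$ for the characteristic polynomial $d$ of $A$. It has order $q$ exactly when $\theta$ is controllable and observable.
- If $d$ is real and stable, the orthogonal complement of $V_d$ in the Hardy space $H^2$ is $BH^2$, where $B=d/\tilde d$. For $f\in V_d$ and $|z|=1$,
$$|f(z)|^2\le|B'(z)|\,\|f\|^2,\qquad |B'(z)|=\sum_{d(\lambda)=0}\frac{1-|\lambda|^2}{|z-\lambda|^2}.\tag{1}$$

The target is a real series $g_*=p_*/\tilde d_*\in V_{d_*}$ of order $n=\deg d_*\ge1$, with $d_*$ stable. "Almost every target" refers to Lebesgue measure on the $2n$ coefficients of $(p_*,d_*)$.

Let $u_t,\xi_t$, $t\ge0$, be independent standard Gaussians, and let $u,\xi\in\mathbb R^N$ collect the first $N$ of each. Let $S$ be the shift $(Sx)_t=x_{t-1}$ on $\mathbb C^N$, with $(Sx)_0=0$. Write $Uf=f(S)u$ for the output of the filter $f$. The labels and the loss are
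$$y=Ug_*+\sigma\xi,\qquad R(\theta)=\|Ug_\theta-y\|^2.$$
The stationary excess test loss is $\|g_\theta-g_*\|^2$. A *valley* is a connected component of a sublevel set of $R$ in $\Theta_q$. It is *spurious* if the infimum of $R$ on it exceeds $\inf_{\Theta_q}R$. Throughout, $g_*$ and $\sigma$ are fixed as $N\to\infty$.

### 3.2 Illustration of Main Results

We begin with a heuristic calculation. Take $g_*=1$, so that $y_t=u_t+\sigma\xi_t$. Consider a network of width two with eigenvalues $e^{-\delta\pm i\omega}$, where $1/N\ll\delta\ll1$.

This network passes a frequency band of width about $\delta$, so it explains about $4N\delta$ of the signal energy. That quantity increases with $\delta$, which pushes the eigenvalues inward. However, there are about $1/\delta$ nearly independent bands. In the most favorable ones the network explains noise energy of order $\sigma^2\log N$, which it loses if it moves. The two effects balance at $\delta\asymp\sigma^2\log N/N$.

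Our theorems confirm this scale in general.

**Theorem 3.1 (critical margin, informal).** For almost every target of order $n\ge2$ and each fixed $q\ge n$, local minima with non-vanishing excess loss occur up to a stability margin of order $\sigma^2\log N/N$, and not beyond it.

**Theorem 3.2 (critical width, informal).** If $\sigma>0$ and $n\ge2$, such local minima occur at all widths from $n$ to $o(N/\log N)$. There are none at widths $q\ge N/2$.

## 4 Orthogonality and Critical Residuals

Our first tool holds for arbitrary data.

**Proposition 4.1 (orthogonality).** Suppose $u_0\ne0$. Let $\theta$ be a local minimum of $R$, and let $d$ be the characteristic polynomial of $A$. Then $Ug_\theta-y$ is orthogonal to $UV_{d^2}$. In particular, $R(\theta)=0$ if $q\ge N/2$.

*Proof.* See Appendix A.1. ∎

When some eigenvalues approach the circle, the remaining ones solve a population problem of lower order. The next definition records the possible outcomes.

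**Definition 4.1 (critical residual).** A series $E\ne0$ is a *critical residual* of $g_*$ if there is a real stable monic $d$ with
$$E+g_*\in V_d,\qquad E\perp V_{d^2}.$$
We allow $d=1$, which gives $E=-g_*$. Put
$$\mu(g_*)=\inf\{|E(z)|:\ E\text{ is a critical residual},\ |z|=1\}.$$

**Proposition 4.2 (generic targets).** In Definition 4.1, necessarily $\deg d<n$. Almost every target has finitely many critical residuals and satisfies $\mu(g_*)>0$.

*Proof.* See Appendix A.2. ∎

## 5 Local Minima of the Training Loss

### 5.1 Local Minima with a Margin

**Theorem 5.1 (a small margin suffices).** Suppose $\mu=\mu(g_*)>0$. Fix $q\ge n$ and $\sigma\ge0$, and put $\tau_N=q\sigma^2\log N/N$. Almost surely, for all large $N$, every local minimum $\theta\in\Theta_q$ has the following properties.

- (a) If at least $n$ eigenvalues of $A$, counted with multiplicity, have modulus at most $1-64\tau_N/\mu^2$, then
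$$\frac1N\|U(g_\theta-g_*)\|^2\le128\tau_N,\qquad \frac1N\Big(R(\theta)-\inf_{\Theta_q}R\Big)\le384\tau_N.$$
- (b) If in addition $\rho(A)\le1-6000q^2\log N/N$, then $\|g_\theta-g_*\|^2\le384\tau_N$.
- (c) If $\sigma=0$, then $g_\theta=g_*$.

*Proof.* See Appendices A.3 and A.4. ∎

The theorem assumes neither a bound on the parameters nor a separation between eigenvalues.

### 5.2 Valleys near the Unit Circle

Define
$$\gamma_q=\|g_*\|^2\quad(q\text{ even}),\qquad \gamma_q=\min_{a\in\mathbb R,\ -1<\nu<1}\Big\|g_*-\frac a{1-\nu z}\Big\|^2\quad(q\text{ odd}).$$
Thus $\gamma_q>0$ if $q$ is even or $n\ge2$. Parity enters because a real matrix of odd size has a real eigenvalue.

**Theorem 5.2 (spurious valleys).** For every target there is $C_*>0$ with the following property. Let $\sigma>0$, and let $\delta=\delta_N$ satisfy
$$N\delta\to\infty,\qquad Q_N:=\frac N{\log N}\exp\Big(-\frac{C_*N\delta}{\sigma^2}\Big)\to\infty.$$
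With probability tending to one, for all $2\le q\le Q_N$ simultaneously, $\Theta_q$ contains at least $\binom{\lfloor Q_N\rfloor}{\lfloor q/2\rfloor}$ disjoint valleys with non-empty interior. On each of them, $R$ attains its minimum at a local minimum $\theta$ with
$$\rho(A)\le1-\delta/3,\qquad R(\theta)/N=\sigma^2+\gamma_q+o(1),\qquad\|g_\theta-g_*\|^2=\gamma_q+o(1).$$
The error terms are uniform. The valleys are spurious if $q\ge n$ and $\gamma_q>0$.

*Proof.* See Appendix A.5. ∎

Gradient flow cannot leave a valley, so it fails on an open set of initializations.

**Corollary 5.3 (critical margin and width).** Let $n\ge2$ and $\sigma>0$. The following hold with probability tending to one.

- (a) Suppose $\mu(g_*)>0$ and fix $q\ge n$. There are constants $c,C>0$ depending only on $(g_*,q)$ with the following properties. Every local minimum with margin at least $C\sigma^2\log N/N$ has $R-\inf R=O(\log N)$. Some local minimum with margin at least $c\sigma^2\log N/N$ has $R-\inf R\ge(\gamma_q-o(1))N$.
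- (b) For any target and any $q_N=o(N/\log N)$, spurious valleys exist at every width $n\le q\le q_N$. No spurious local minimum exists at any width $q\ge N/2$.

*Proof.* For (a), use Theorem 5.1(a), and Theorem 5.2 with $\delta=\sigma^2\log N/(2C_*N)$. For (b), let $N\delta\to\infty$ so slowly that $Q_N\ge q_N$ and $Q_N\to\infty$. Then use Theorem 5.2 and Proposition 4.1. ∎

## 6 Conclusion

For generic targets, the benign population landscape of a linear recurrent network survives sampling outside a layer of thickness $\Theta(\sigma^2\log N/N)$ at the stability boundary. Inside this layer, noise creates valleys that miss the signal, and only a nearly linear width removes them.

Several questions remain. The width bounds differ by a logarithmic factor. Theorem 5.1 fixes $q$, gives no explicit lower bound on $N$, and excludes a null set of targets. It also concerns unconstrained local minima, so it does not cover points where an imposed spectral constraint is active.

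## References

[1] T. Söderström. On the uniqueness of maximum likelihood identification. *Automatica* 11, 1975.

[2] T. Söderström and P. Stoica. Some properties of the output error method. *Automatica* 18, 1982.

[3] L. Baratchart and M. Olivi. Critical points and error rank in best $H^2$ matrix rational approximation of fixed McMillan degree. *Constr. Approx.* 14, 1998.

[4] L. Ljung. Convergence analysis of parametric identification methods. *IEEE Trans. Automat. Control* 23, 1978.

[5] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.

[6] A. Orvieto et al. Resurrecting recurrent neural networks for long sequences. *ICML*, 2023.

[7] M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.

[8] Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

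[9] Y. Sattar, S. Choi, L. Maynard-Zhang, Y. Jedra, M. Fazel and S. Dean. Two-layer linear auto-regressive models estimate latent states. arXiv:2606.12691, 2026.

[10] P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[11] J. Rice and M. Rosenblatt. On frequency estimation. *Biometrika* 75, 1988.

[12] E. J. Hannan. Testing for autocorrelation and Akaike's criterion. *J. Appl. Probab.* 19A, 1982.

[13] L. Meier and D. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Control* 12, 1967.

[14] L. Zhang, Y. Zhang and T. Luo. Geometry of critical sets and existence of saddle branches for two-layer neural networks. arXiv:2405.17501, 2024.

[15] Y. Zheng, Y. Sun, M. Fazel and N. Li. Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control. arXiv:2204.00912, 2022.

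[16] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[17] S. Garcia, J. Mashreghi and W. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

[18] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[20] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

## A Appendix

### A.1 Proof of Proposition 4.1

We may assume $r=Ug_\theta-y\ne0$. Write $\ell(f)=\langle Uf,r\rangle=\sum_{t<N}\ell_tf_t$. Since $u_0\ne0$, the map $U$ is invertible on the first $N$ coefficients. Hence $\ell\ne0$.

Suppose $\theta$ is unobservable. After a change of basis,
$$A=\begin{pmatrix}A_1&0\\A_{21}&A_2\end{pmatrix},\qquad b=\binom{b_1}{b_2},\qquad c=\binom{c_1}{0},$$
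where $A_2$ has positive size. Changing $(A_2,b_2)$ does not change $g_\theta$. All sufficiently small such changes therefore give local minima. At each of them the derivative in the second block of $c$ vanishes:
$$\ell\Big((I-zA_2)^{-1}\big(b_2+zA_{21}(I-zA_1)^{-1}b_1\big)\Big)=0.$$
Varying $b_2$ gives $\sum_t\ell_tA_2^t=0$ on an open set of matrices, and hence for all matrices. Scalar matrices give $\ell=0$, a contradiction. Transposition excludes uncontrollability in the same way.

Thus $g_\theta=p/\tilde d$ has order $q$. By the controllable canonical form, every real pair near $(p,d)$ is realized by a parameter near $\theta$. So $\ell$ vanishes on the image of the derivative of $(p,d)\mapsto p/\tilde d$. This image lies in $V_{d^2}$.

In the variable $w=1/z$ we have $zg_\theta(z)=\hat p(w)/d(w)$, with $\hat p$ and $d$ coprime. A variation $(p_1,d_1)$ of $(\hat p,d)$ in the kernel of the derivative satisfies $p_1d=\hat pd_1$ with $\deg d_1<q$, so it is zero. The image therefore has dimension $2q$ and spans $V_{d^2}$.

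Finally, if $2q\ge N$, the first $N$ coefficients of an element of $V_{d^2}$ are arbitrary. Then $UV_{d^2}=\mathbb C^N$, which forces $r=0$. ∎

### A.2 Proof of Proposition 4.2

Let $k=\deg d$ and $E=p/\tilde d-g_*$. The condition $0\ne E\perp V_{d^2}$ is equivalent to
$$p\tilde d_*-p_*\tilde d=d^2\chi\quad\text{for a polynomial }\chi\ne0.\tag{2}$$
The left side has degree at most $k+n-1$. Hence $k<n$ and $\deg\chi<n-k$. On the circle, $E$ and $\chi$ have the same zeros.

Fix $k<n$ and $d_*$ with $d_*(0)\ne0$. Let $\mathcal I$ be the semialgebraic set of real triples $(d,p,p_*)$ satisfying (2), with $d$ stable. Let $\mathcal I_0$ be the subset where $\chi$ has a root on the circle.

Fix $d$, and let $m=\gcd(\tilde d,\tilde d_*)$ have degree $j$. The linear map $(p,p_*)\mapsto p\tilde d_*-p_*\tilde d$ has a kernel of dimension at most $j$. Indeed, in the kernel $p_*$ determines $p$ and is a multiple of $\tilde d_*/m$, which has degree $n-j$.

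The roots of $m$ lie outside the closed disc, so $m$ is coprime to $d$. Thus $\chi=m\chi_1$, where $\chi_1$ lies in the space of polynomials of degree less than $n-k-j$. The non-zero $\chi_1$ with a root on the circle have codimension at least one in this space. Consequently the fibres of $\mathcal I$ and $\mathcal I_0$ over $d$ have dimension at most $n-k$ and $n-k-1$, respectively.

We now use the fibre dimension formula, a consequence of semialgebraic triviality [18]: if a semialgebraic projection has all its fibres of dimension $a$ over a base of dimension $b$, its domain has dimension $a+b$. It gives $\dim\mathcal I\le n$ and $\dim\mathcal I_0\le n-1$.

Project both sets to $p_*\in\mathbb R^n$. By the same formula, for almost every $p_*$ the fibre of $\mathcal I$ is finite and the fibre of $\mathcal I_0$ is empty. Taking the union over $k$ and applying Fubini's theorem in $d_*$ completes the proof. ∎

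### A.3 Auxiliary Lemmas

Put $K=8\sqrt{q\log N}$, so that $\sigma^2K^2=64N\tau_N$.

**Lemma A.1.** Almost surely, for all large $N$, the following hold for every real monic $d$ of degree at most $2q$ and every $f\in V_d$.

- (a) $|\langle Uf,\xi\rangle|\le K\|Uf\|$.
- (b) If all roots of $d$ have modulus at most $1-\delta$, where $\delta=6000q^2\log N/N$, then $\|Uf\|^2\ge N\|f\|^2/3$.

*Proof.* By separating real and imaginary parts and multiplying $d$ by a power of $z$, we may take $f$ real and $\deg d=2q$.

We use Warren's bound in the form given in [19]: $m\ge l$ polynomials of degree at most $D$ in $l$ real variables realize at most $(8eDm/l)^l$ sign patterns in $\{-,0,+\}^m$.

Let $P:\mathbb R^{4q}\to\mathbb R^N$ be a polynomial map of degree at most $N$. The signs of the $P_t$ and of $P_t^2-(j/N^2)^2\|P\|^2$, for $1\le j\le N^2$, determine each coordinate of $P/\|P\|$ to within $N^{-2}$. So for large $N$, every set of such unit vectors contains an $N^{-3/2}$-net of size at most $N^{20q}$. This applies to $Uf$ and to the vector of the first $N$ coefficients of $f$, both viewed as functions of $(p,d)$.

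(a) Condition on $u$ and take a net for the vectors $Uf/\|Uf\|$. Except with probability $2N^{20q-49q/2}$, every net point $x$ has $|\langle x,\xi\rangle|\le7\sqrt{q\log N}$. The approximation error is at most $N^{-3/2}\|\xi\|\to0$. The Borel–Cantelli lemma gives the claim.

(b) Put $L=4q/\delta=o(N)$ and take $\|f\|=1$. By (1), $|f|^2\le|B'|\le L$ on the circle. The function $B\bar f$ is analytic, and differentiation along the circle gives
$$0\le\sum_tt\,|(B\bar f)_t|^2=\int|f|^2|B'|\,\frac{d\omega}{2\pi}-\sum_ttf_t^2.$$
Hence $\sum_ttf_t^2\le L$. The singular values $s_i$ of $f(S)$ therefore satisfy $s_i^2\le L$ and $N-L\le\sum_is_i^2\le N$.

For independent standard Gaussians $Z_i$, Lemma 1 of [20] states that
$$\Pr\Big(\sum_is_i^2(Z_i^2-1)\le-2\big(x\textstyle\sum_is_i^4\big)^{1/2}\Big)\le e^{-x}.$$
With $x=N/(64L)\ge23q\log N$, this gives $\|Uf\|^2\ge N/2$ except with probability $N^{-23q}$.

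Take a union bound over a net of normalized truncated coefficient vectors of such $f$, and apply Borel–Cantelli. The net error is negligible because $\|U\|\le\|u\|_1=O(N)$. The truncation error is negligible because $\sum_{t\ge N}f_t^2\le L/N=o(1)$. ∎

For $j\in\mathbb Z$, let $u^{(j)}=(u_{t-j})_{0\le t<N}$, with $u_t=0$ for $t<0$. Almost surely,
$$N^{-1}\langle u^{(i)},u^{(j)}\rangle\to\mathbf 1_{i=j}\quad\text{for all }i,j,\qquad u_t^2/t\to0.\tag{3}$$
We have $Uf=\sum_{j\ge0}f_ju^{(j)}$ and $\|u^{(j)}\|\le\|u\|$ for $j\ge0$. It follows that
$$N^{-1}\langle Uf_N,Uf'_N\rangle\to\langle f,f'\rangle\quad\text{whenever }f_N\to f\text{ and }f_N'\to f'\text{ in }\ell^1.\tag{4}$$

**Lemma A.2.** Assume (3). Let $d_N$ have a fixed degree $k$, with all roots converging to points of the unit circle. If $x_N\in UV_{d_N}$ and $f_N$ converges in $\ell^1$, then
$$\langle x_N,Uf_N\rangle=o(\sqrt N\,\|x_N\|).$$

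*Proof.* Normalize so that $\|x_N\|^2=N$. We have $\tilde d_N(S)x_N=p_N(S)u$ with $\deg p_N<k$. The left side has norm $O(\sqrt N)$, so $p_N$ is bounded by (3).

From any subsequence, extract a further one along which $p_N\to p$, $\tilde d_N\to\tilde d$, and $N^{-1}\langle x_N,u^{(j)}\rangle\to\beta_j$ for every $j\in\mathbb Z$. By (3) and Bessel's inequality, $\beta(z)=\sum_j\beta_jz^j$ is square integrable on the circle.

The vectors $(S^\top)^iu^{(j)}$ and $u^{(j-i)}$ differ only in their last $i$ coordinates, and hence by $o(\sqrt N)$ in norm. Pairing the recurrence with each $u^{(j)}$ therefore gives $\tilde d\beta=p$.

The polynomial $\tilde d$ has $k$ zeros on the circle, and $\deg p<k$. If $p\ne0$, then $p/\tilde d$ has a pole on the circle and is not square integrable. Thus $\beta=0$. This proves the claim when $f_N$ is a fixed monomial, and approximation in $\ell^1$ gives the general case. ∎

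### A.4 Proof of Theorem 5.1

Fix a realization for which $u_0\ne0$ and both (3) and Lemma A.1 hold. For a local minimum $\theta$ with characteristic polynomial $d$, write $g=g_\theta$ and $e=U(g-g_*)$. Since $Ug-y=e-\sigma\xi$, Proposition 4.1 and Lemma A.1(a) give
$$|\langle Uv,e\rangle|\le\sigma K\|Uv\|\qquad\text{for all }v\in V_{d^2}.\tag{5}$$

Suppose that for infinitely many $N$ some local minimum satisfies the hypothesis of (a) but has $\|e\|^2>2\sigma^2K^2$. We derive a contradiction, passing to subsequences freely.

**Step 1: the limiting residual.** Taking $v=g$ in (5) gives
$$\|e\|^2\le\sigma K(\|e\|+\|Ug_*\|)+\|Ug_*\|\,\|e\|.$$
Hence $\|e\|$ and $\|Ug\|$ are $O(\sqrt N)$.

We may assume that the roots of $d$ converge. Write $d=d_1d_2$ with real factors, where $d_1$ tends to a stable polynomial $d_\infty$ and the roots of $d_2$ tend to the circle. Decompose $g=g_1+g_2$ with $g_i\in V_{d_i}$.

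The unit spheres of the spaces $V_{d_1}$ lie in one compact subset of $\ell^1$. By (4) and Lemma A.2,
$$\|Ug\|^2=(1+o(1))\big(N\|g_1\|^2+\|Ug_2\|^2\big).$$
So $g_1$ is bounded and $\|Ug_2\|=O(\sqrt N)$. We may therefore assume that $E_N=g_1-g_*$ converges to some $E$, uniformly on a disc of radius greater than one. Then $E+g_*\in V_{d_\infty}$.

Applying (4) and Lemma A.2 again,
$$N^{-1}\langle Uf_N,e\rangle\to\langle f,E\rangle\quad\text{whenever }f_N\to f\text{ in }\ell^1.\tag{6}$$
Taking $f_N=z^j/\tilde d_1^{\,2}$ for $0\le j<2\deg d_1$ and using (5) shows that $E\perp V_{d_\infty^2}$. Taking $f_N=E$ and using the Cauchy–Schwarz inequality gives
$$\|e\|^2\ge N\|E\|^2-o(N).\tag{7}$$

**Step 2: the limit is zero.** Suppose $E\ne0$. Then $E$ is a critical residual, and $\deg d_1<n$ by Proposition 4.2. By the hypothesis of (a), some root $\lambda$ of $d_2$ satisfies
$$1-|\lambda|\ge\frac{\sigma^2K^2}{N\mu^2}.\tag{8}$$
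Let $\lambda\to\zeta$, where $|\zeta|=1$, and put $\eta=E(1/\zeta)$. Then $|\eta|\ge\mu$. Define
$$v=\frac{g_2+E_N(1/\lambda)}{1-\lambda z},\qquad\psi_N=\frac{E_N-E_N(1/\lambda)}{1-\lambda z},\qquad w=(I-\lambda S)^{-1}e.$$
We have $v\in V_{(z-\lambda)d_2}\subset V_{d^2}$ and $Uv=w-U\psi_N$. The singularity of $\psi_N$ at $1/\lambda$ is removable, so $\psi_N\to\psi=(E-\eta)/(1-\zeta z)$ in $\ell^1$.

Since $\|w-e\|=\|\lambda Sw\|\le|\lambda|\,\|w\|$,
$$2\operatorname{Re}\langle w,e\rangle\ge\|e\|^2+(1-|\lambda|^2)\|w\|^2.\tag{9}$$
Similarly, $\|\psi-(E-\eta)\|=\|\zeta z\psi\|=\|\psi\|$, so $2\operatorname{Re}\langle\psi,E-\eta\rangle=\|E-\eta\|^2$. Also $\langle\psi,\eta\rangle=(E(0)-\eta)\bar\eta$. Expanding gives
$$2\operatorname{Re}\langle\psi,E\rangle=\|E\|^2-|\eta|^2.\tag{10}$$
Combining (6), (7), (9) and (10) yields
$$2\operatorname{Re}\langle Uv,e\rangle\ge(1-|\lambda|^2)\|w\|^2+N|\eta|^2-o(N).$$

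On the other hand, (5) and $\|U\psi_N\|=O(\sqrt N)$ give
$$2\operatorname{Re}\langle Uv,e\rangle\le2\sigma K\|w\|+o(N)\le(1-|\lambda|^2)\|w\|^2+\frac{\sigma^2K^2}{1-|\lambda|^2}+o(N).$$
Comparing the two bounds and using (8),
$$\mu^2\le\frac{\sigma^2K^2}{N(1-|\lambda|^2)}+o(1)\le\frac{\mu^2}{1+|\lambda|}+o(1).$$
This is impossible because $|\lambda|\to1$. Hence $E=0$.

**Step 3: the rate.** Now $g_*\in V_{d_\infty}$, so $d_*\mid d_\infty$. Choose a monic factor $d_0$ of $d$, possibly complex, with $d_0\to d_*$. Then $\phi=\tilde d_*/\tilde d_0\to1$ in $\ell^1$, so $\|\phi(S)-I\|\to0$.

Moreover, $\phi\cdot(g-g_*)\in V_{dd_0}\subset V_{d^2}$. Applying (5) to this series gives
$$(1-o(1))\|e\|^2\le\operatorname{Re}\langle\phi(S)e,e\rangle\le(1+o(1))\sigma K\|e\|.$$
This contradicts $\|e\|^2>2\sigma^2K^2$ and proves the first bound in (a).

**Step 4: the remaining claims.** For any $\theta'\in\Theta_q$, the series $g_{\theta'}-g_*$ has order at most $2q$. Lemma A.1(a) therefore gives
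$$R(\theta')\ge\sigma^2\|\xi\|^2-\sigma^2K^2,\qquad R(\theta)\le\sigma^2\|\xi\|^2+\|e\|^2+2\sigma K\|e\|.$$
Thus $R(\theta)-\inf R\le(\|e\|+\sigma K)^2\le6\sigma^2K^2$, which completes (a).

Part (b) follows from Lemma A.1(b), applied to $g-g_*\in V_{dd_*}$.

If $\sigma=0$, the hypothesis of (a) always holds, so $e=0$. The first $N\ge2q$ coefficients of $g-g_*\in V_{dd_*}$ then vanish. Its numerator has degree less than $2q$, so $g=g_*$. ∎

### A.5 Proof of Theorem 5.2

Put $h=N\delta$. The hypotheses give $h\to\infty$ and $h=O(\log N)$. Let
$$\Delta=\delta h\log N,\qquad m=\lfloor1/\Delta\rfloor,\qquad\omega_j=1+j\Delta\quad(1\le j\le m).$$
We call the indices $j$ *sites*. For complex $s$, define
$$\lambda_j(s)=e^{i\omega_j-\delta s},\qquad X(\lambda)=(I-\lambda S)^{-1}u,\qquad x_j(s)=\sqrt{2\delta/N}\;X(\lambda_j(s)).$$

For odd widths we also need one real mode $f=a/(1-\nu z)$. We have
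$$\|g_*-f\|^2-\|g_*\|^2=\frac{a^2}{1-\nu^2}-2ag_*(\nu).$$
The minimum over $a$ is $-(1-\nu^2)g_*(\nu)^2$. This is negative for some $\nu$ and tends to zero as $|\nu|\to1$. So we can fix $M$ such that, on the rectangle
$$W=\{(a,\nu):\ |a|\le M,\ |\nu|\le1-1/M\},$$
the function $\|g_*-f\|^2$ attains its global minimum in the interior and is strictly larger on the boundary. For even widths we set $f=0$. By (4) and the law of large numbers, uniformly on $W$,
$$N^{-1}\|y-Uf\|^2\to\sigma^2+\|g_*-f\|^2.\tag{11}$$

**Step 1: regular sites.** With $X=X(\lambda_j(s))$, consider the three analytic functions of $s$
$$\frac{\langle X,u\rangle-\|u\|^2}N,\qquad\frac{X_{N-1}}{\sqrt N},\qquad\frac{\langle X,Ug_*\rangle-\mathbb E\langle X,Ug_*\rangle}N.$$
The first two have second moment at most $1/(N(1-|\lambda|^2))$, by direct expansion. The third satisfies the same bound multiplied by $2\|g_*\|_1^2$, because $\operatorname{Var}(u^\top Tu)\le2\|T\|_F^2$ for any matrix $T$. All three bounds are $O(1/h)$ on $|s-1|\le7/8$. By Cauchy's formula, the suprema over $|s-1|\le3/4$ have expectation $O(h^{-1/2})$.

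Call $j$ *regular* if these three suprema are at most $h^{-1/4}$. By Markov's inequality, with probability tending to one at least $m/2$ sites are regular and $|\|u\|^2/N-1|\le N^{-1/4}$. Condition on such a $u$. From now on all sites are regular and $|s-1|,|s'-1|\le3/4$.

For $X=X(\lambda)$ and $X'=X(\lambda')$, the relation $X-u=\lambda SX$ gives the exact identity
$$(1-\lambda\bar\lambda')\langle X,X'\rangle=\langle X,u\rangle+\langle u,X'\rangle-\|u\|^2-\lambda\bar\lambda'X_{N-1}\overline{X'_{N-1}}.\tag{12}$$
The right side is $N(1+o(1))$, uniformly when $\lambda,\lambda'$ are points $\lambda_j(s)$ or their conjugates. In particular,
$$\langle x_j(s),x_j(s')\rangle=\frac2{s+\bar s'}+o(1).\tag{13}$$
For $j\ne k$ we have $|1-\lambda_j(s)\overline{\lambda_k(s')}|\gtrsim\Delta|j-k|$. For all $j,k$ we have $|1-\lambda_j(s)\lambda_k(s')|\gtrsim1$. Therefore, uniformly in $j$,
$$\sum_{k\ne j}\sup_{s,s'}|\langle x_j(s),x_k(s')\rangle|+\sum_k\sup_{s,s'}|\langle x_j(s),\overline{x_k(s')}\rangle|=O\Big(\frac{\delta\log N}\Delta\Big)=o(1).\tag{14}$$

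Next, $|\mathbb E\langle X,Ug_*\rangle|\le N\|g_*\|_1$. Also, (12) with $\lambda'=\nu$ gives $|\langle X,Uf\rangle|=O(N)$ on $W$, since $\|X(\nu)\|\le M\|u\|$ and $|1-\lambda\nu|\ge1/M$. So there is $C_1$, depending only on $g_*$, such that for large $N$
$$|\langle x_j(s),U(g_*-f)\rangle|\le C_1\sqrt h.\tag{15}$$

**Step 2: resonant sites.** On $D=\{(\alpha,s)\in\mathbb C^2:|\alpha-1|\le\frac12,\ |s-1|\le\frac12\}$, define
$$\Phi(\alpha,s)=\frac{|\alpha|^2}{\operatorname{Re}s}-4\operatorname{Re}\frac\alpha{s+1}=\frac1{\operatorname{Re}s}\Big|\alpha-\frac{2\operatorname{Re}s}{\bar s+1}\Big|^2+\Big|\frac{s-1}{s+1}\Big|^2-1.$$
Its unique minimum is $\Phi(1,1)=-1$, so $\kappa=1+\min_{\partial D}\Phi>0$. Set
$$\Lambda=12C_1/\kappa,\qquad H=\Lambda\sqrt h,\qquad C_*=3\Lambda^2.$$

By (13) and (14), the Gram matrix $G$ of the real vectors $\sqrt2\operatorname{Re}x_j(1)$ is $I+o(1)$ in operator norm. Multiplying the matrix of these vectors by $G^{-1/2}$ gives real orthonormal vectors $v_j$ with $\|v_j-\sqrt2\operatorname{Re}x_j(1)\|=o(1)$. Hence
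$$\langle x_j(s),v_j\rangle=\frac{\sqrt2}{s+1}+o(1).$$
Given $u$, the variables $Z_j=\langle\xi,v_j\rangle$ are independent standard Gaussians. Call $j$ *resonant* if
$$0\le Z_j-\sqrt2H/\sigma\le1\qquad\text{and}\qquad\sup_{|s-1|\le1/2}|\langle x_j(s),\xi-Z_jv_j\rangle|\le\sqrt H.$$

For large $N$, the first condition has probability at least $e^{-2H^2/\sigma^2}$. The number of sites satisfying it is binomial. Its mean divided by $Q_N$ is at least a constant times $h^{-2}e^{\Lambda^2h/\sigma^2}$, which tends to infinity.

The second condition is independent of $Z_j$. By (13), Cauchy's formula and Markov's inequality, it fails with probability $O(H^{-1/2})$. Apply Chebyshev's inequality to the binomial count, and Markov's inequality to the number of sites satisfying only the first condition. With probability tending to one, at least $Q_N$ sites are resonant.

At a resonant site, (15) gives, uniformly in $|s-1|\le1/2$ and in $f$,
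$$\Big|\frac{\langle x_j(s),y-Uf\rangle}H-\frac2{s+1}\Big|\le\frac\kappa{12}+o(1).\tag{16}$$

**Step 3: a barrier.** Choose any set $J$ of $\lfloor q/2\rfloor$ resonant sites. For $(\alpha_j,s_j)\in D$, $j\in J$, consider the real series
$$g=f+H\sqrt{2\delta/N}\sum_{j\in J}\Big(\frac{\alpha_j}{1-\lambda_j(s_j)z}+\frac{\bar\alpha_j}{1-\overline{\lambda_j(s_j)}z}\Big).\tag{17}$$
Its coordinates range over the compact set $\mathcal B=D^J$ for even $q$, and $\mathcal B=W\times D^J$ for odd $q$. Expanding the square gives
$$\|Ug-y\|^2=\|y-Uf\|^2+2H^2\Big(\sum_{j\in J}\Phi_j+\Gamma\Big),$$
where, abbreviating $x_j=x_j(s_j)$,
$$\Phi_j=|\alpha_j|^2\|x_j\|^2-\frac2H\operatorname{Re}\big(\alpha_j\langle x_j,y-Uf\rangle\big),$$
$$\Gamma=\operatorname{Re}\sum_{j\ne k}\alpha_j\bar\alpha_k\langle x_j,x_k\rangle+\operatorname{Re}\sum_{j,k}\alpha_j\alpha_k\langle x_j,\bar x_k\rangle.$$

By (13) and (16), $|\Phi_j-\Phi(\alpha_j,s_j)|\le\kappa/4+o(1)$. By (14), the terms of $\Gamma$ involving a given $j$ have total absolute value $o(1)$. So if $(\alpha_j,s_j)\in\partial D$, replacing it by $(1,1)$ lowers the loss by at least $2H^2(\kappa/2-o(1))>0$.

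The same estimates show that
$$\|Ug-y\|^2-\|y-Uf\|^2=O(qH^2)=O(Q_Nh)=o(N).\tag{18}$$
Hence, if $q$ is odd and $(a,\nu)\in\partial W$, then by (11) moving $f$ to the population minimizer also lowers the loss.

The minimum over $\mathcal B$ is therefore strictly smaller than the minimum over $\partial\mathcal B$. By (11) and (18), it equals $N(\sigma^2+\gamma_q+o(1))$, and every minimizer has $\|g_*-f\|^2=\gamma_q+o(1)$.

The series $\sqrt{2\delta}/(1-\lambda z)$ have exact inner products $2\delta/(1-\lambda\bar\lambda')$, so they too satisfy (13) and (14). Thus $\|g-f\|^2=O(qH^2/N)=o(1)$, which gives the stated test loss.

**Step 4: valleys in parameter space.** Let $\mathcal K_J$ be the set of $\theta$ whose eigenvalues and transfer function are those displayed in (17) for some point of $\mathcal B$. Every point of $\mathcal B$ is realized by a real block-diagonal network of width $q$.

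The $q$ eigenvalues lie in disjoint compact sets. They are therefore simple, and they and their coefficients in (17) depend continuously on $\theta$ near $\mathcal K_J$. So $\mathcal K_J$ is closed, and its boundary maps into $\partial\mathcal B$. For large $N$ we have $\rho(A)\le e^{-\delta/2}\le1-\delta/3$ on $\mathcal K_J$.

Let $\theta$ realize a minimizer over $\mathcal B$. It is an interior point of $\mathcal K_J$, and hence a local minimum of $R$. Choose a level strictly between $R(\theta)$ and the minimum over $\partial\mathcal B$. The valley containing $\theta$ at this level has non-empty interior. It cannot meet $\partial\mathcal K_J$, so it lies in $\mathcal K_J$, and $R$ attains its minimum on it at $\theta$.

Different sets $J$ give disjoint sets $\mathcal K_J$, which proves the count. Finally, if $q\ge n$, then $\inf_{\Theta_q}R\le\sigma^2\|\xi\|^2=N(\sigma^2+o(1))$. The valleys are therefore spurious whenever $\gamma_q>0$. ∎
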